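# An uncomputable number of contacts in a linear-quadratic control problem with simple state bounds

Claude

*Autonomous unpublished manuscript*

Abstract— **Multiple shooting requires the arcs on which each state constraint is active. We prove that this information cannot be computed in general, even for one fixed, strongly convex, time-invariant linear-quadratic problem with independent simple bounds. The problem has real algebraic coefficients, one bound of order three and finitely many of order one. From any program we compute an open ball of initial states on which the contact set of a designated first-order bound has exactly one more component than the program has outputs. It is therefore undecidable whether this bound has finitely many junction points, and their number, when finite, has no computable upper bound.**

## I. INTRODUCTION

Indirect methods treat a state constraint by cutting the horizon into free and constrained arcs. The list of arcs is an input of multiple shooting, whose well-posedness theory assumes finitely many junction points ([2], [3]).

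Rousseau, Tran and Sinoquet [1] designed the SCOP algorithm because this list is seldom available in hybrid vehicle control. They proved that it locates the first contact in two scalar problems, a battery and an elastic rope. A recursion of the same kind was later justified for a class of scalar problems in [4]. For vector states, one may ask whether the list is merely hard to guess, or whether no algorithm can produce it.

We show that the second alternative holds, in a class where the solution is unique, the strengthened Legendre condition is satisfied and the constraints are linearly independent. Our example couples batteries and ropes like those of [1] to the third-order problem of Robbins [5], whose contacts accumulate in finite time. These contacts serve as a clock, and the ropes execute one instruction of a counter machine at each tick.

Several ingredients come from computability theory: counter machines [6], simulation by piecewise-linear networks [7], infinitely many steps in finite time [8], and the use of a clock to make a symmetric network compute [9]. The closest results that we know in linear control concern discrete time and unboundedly many steps. They are the undecidability of reachability with nonconvex control sets [10] and of stability for model predictive control [11]. Here the whole computation lies inside the minimizer of one convex functional on $[0,1]$. The difficulty is that later steps then act on earlier ones through the co-state.

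## II. DESCRIPTION OF THE RESULT

### A. Statement of the problem

We study

$$(\mathscr P)\qquad \min_{u\in L^2}\int_0^1[G(z,u)+z_1]\,dt \tag{1}$$

subject to

$$z_1^{(3)}=u_1,\qquad \dot z_i=u_i\ \ (2\le i\le N),\qquad z_i\ge0\ \ (1\le i\le N). \tag{2}$$

The initial state $\zeta=(z_1,\dot z_1,\ddot z_1,z_2,\dots,z_N)(0)$ is given and the final state is free. The quadratic form $G$ is positive semidefinite, and $G(0,\cdot)$ is positive definite. The cost is then strongly convex in $u$, so a feasible problem has exactly one solution. Each bound has its own control.

### B. The main theorem

Let $W_e$ be the set of integers enumerated by program number $e$, and let $|W_e|\in\mathbb N\cup\{\infty\}$ be its cardinality.

**Theorem 2.1:** There exist $N$ and a form $G$ as above, with real algebraic coefficients, having the following property. From $e$ one can compute the rational center and radius of an open ball of initial states, all with $z_i(0)>0$, on which the contact set
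$$\{t\in[0,1]:z_2(t)=0\}$$
of the solution has exactly $1+|W_e|$ connected components.

**Corollary 2.1:** For this fixed problem, with a rational $\zeta$ as input:

1) no algorithm decides whether the contact set of $z_2$ is connected;

2) no algorithm decides whether it has finitely many components, even if the algorithm may revise its answer finitely often;

3) no computable function of $\zeta$ bounds the number of components whenever this number is finite;

4) for a problem of the same form with one more state, no algorithm decides whether the additional bound is ever active.

### C. The construction

The unknowns are a *clock* $x$, a vector $y$ of *ropes*, and *batteries* of types 1, 2 and 3. Two batteries, $m_1$ and $m_2$, are *masters*, of types 1 and 2. The others are *gates*, and each rope has two gates of its own. The *demand* $\sigma_c$ of a battery $c$ is $x$, $m_1$ or $m_2$ according as its type is 1, 2 or 3. The cost is

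$$\int_0^1\Big[\tfrac12(x^{(3)})^2+x+\tfrac12\sum_c(\dot c+\sigma_c)^2+\tfrac12\dot y^TM\dot y+\tfrac12(r+o(y))^2\Big]dt, \tag{3}$$

and the constraints are

$$x\ge0,\qquad m_1,m_2\ge0,\qquad 0\le y_i\le c\ \text{ for both gates $c$ of }y_i. \tag{4}$$

Here $r$ is one of the ropes. The positive definite matrix $M$, the linear form $o$ and the types of the gates are chosen in Section V. The row of $M$ belonging to $r$ will be that of the identity.

This problem has the form (1)–(2), with $z_1=x$ and $z_2=r$. The remaining $z_i$ are the other ropes, the masters and the differences $c-y_i$.

## III. OPTIMALITY CONDITIONS

Consider one battery on $[0,L]$, with given initial value, demand $\sigma$ and obstacle $f$. It minimizes $\frac12\int(\dot c+\sigma)^2$ under $c\ge f$ if and only if

$$\dot c=v-\sigma,\qquad c\ge f,\qquad v(t)=\lambda([t,L]), \tag{5}$$

where $\lambda\ge0$ is a measure carried by $\{c=f\}$. No gate is the demand of another battery. Hence each gate of the solution satisfies (5), with its rope as obstacle.

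Varying $r$ together with its two gates, whose multipliers are $\lambda$ and $\lambda'$, gives

$$\ddot r=r+o(y)+\lambda+\lambda'-\mu, \tag{6}$$

where $\mu\ge0$ is carried by $\{r=0\}$.

**Lemma 3.1:** Let $c$ and $\tilde c$ satisfy (5), with obstacles taking values in $[0,\delta]$. If their initial values and their demands differ by at most $\delta$, then $|c(t)-\tilde c(t)|\le\delta(1+2t)$.

*Proof:* Suppose that $d=c-\tilde c$ exceeds this bound. At some time $s$ we then have $d>\delta$ and $\dot d>2\delta$, so $v(s)-\tilde v(s)>\delta$. As long as $d>\delta$, the battery $c$ is off its obstacle. Thus $v$ is constant while $\tilde v$ is nonincreasing, and $\dot d>0$. It follows that $c$ is off its obstacle on all of $[s,L]$. Hence $v(s)=0$, which contradicts $\tilde v\ge0$. The other inequality is symmetric. ■

## IV. ANALYSIS FOR THE CLOCK AND THE BATTERIES

### A. Self-similar motion

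Given $S>0$ and $\varrho\in\,]0,1[$, put $\varphi(t)=S-\varrho(S-t)$. A *period* is an interval $[t,\varphi(t)]$ with $t<S$. A *pulse train of weight $\kappa>0$* is a continuous function $\sigma$ on $\mathbb R$ such that

- $\sigma\circ\varphi=\varrho^\kappa\sigma$, and $\sigma=0$ on $[S,\infty[$;
- on a suitable period, $\sigma$ is piecewise polynomial, rises strictly from 0, falls strictly to 0, and then rests at 0, possibly for no time.

The next lemma is Robbins' example [5]. We prove the properties that we need.

**Lemma 4.1:** The minimizer of
$$J_0(x)=\int_0^\infty\big[\tfrac12(x^{(3)})^2+x\big]dt,\qquad x\ge0,\quad (x,\dot x,\ddot x)(0)=(0,0,1),$$
is the restriction of a pulse train $\bar x$ of weight 6. Its zeros before $S$ are the points $\varphi^n(0)$. At each of them $\ddot{\bar x}>0$, and the measure $1-\bar x^{(6)}$ has a positive atom.

*Proof:* The direct method and strict convexity give a unique minimizer $x$. The distribution $1-x^{(6)}$ is a nonnegative measure carried by $\{x=0\}$, so $x$ is $C^4$. A polynomial of degree six has infinite cost. Hence $x$ has a first zero $\theta>0$, at which $\dot x=0$ and $\ddot x=\varrho^4$ for some $\varrho\ge0$.

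If $\varrho=0$, then $x$ vanishes after $\theta$. The polynomial $x|_{[0,\theta]}$ would have zeros of multiplicities 2 and 5, which is impossible. By uniqueness,
$$x(\theta+\varrho t)=\varrho^6x(t).$$
The cost after $\theta$ is $\varrho^7J_0(x)$, so $\varrho<1$. The state reaches zero at $S=\theta/(1-\varrho)$ and stays there. If one atom vanished, all would, and a single polynomial would have infinitely many zeros.

Finally, suppose that $\dot x$ has two zeros in $]0,\theta[$. It then has at least $3n$ zeros in $n$ periods, and $x^{(4)}$ has at least $3n-3$ by Rolle's theorem. But $x^{(4)}$ has degree two on each period, so it has at most $2n$ zeros. This is absurd for large $n$. ■

**Lemma 4.2:** For every pulse train $\sigma$ of weight $\kappa$, there is a pulse train $c$ of weight $\kappa+1$ satisfying (5), for $L>S$, with demand $\sigma$ and obstacle 0. Before $S$, its zeros form one closed arc of positive length per period. This arc lies in the open interval where $\sigma$ falls. On the open interval where $c$ falls, $\sigma>0$.

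*Proof:* Put $s(t)=\int_t^\infty\sigma$. Let $\hat s$ be the greatest convex minorant of $s$, and set $c=s-\hat s$ and $v=-\hat s'$. The function $\hat s$ is self-similar. It is affine where $c>0$ and tangent to $s$ where $c=0$, hence it is $C^1$. This gives (5). Since $s$ dominates a positive multiple of $((S-t)^+)^{\kappa+1}$, we have $v>0$ before $S$.

At a zero of $c$ before $S$, we have $\sigma=v>0$, and $s$ lies above its tangent. Such a zero must lie in an open interval where $\sigma$ falls. There $s$ is convex, so the zeros form an interval. Its length is positive, because $v$ is continuous, nonconstant, and locally constant where $c>0$.

Between two consecutive arcs, $v$ is a positive constant. Meanwhile $\sigma$ falls from $v$ to 0, possibly rests, rises above $v$, and falls back to $v$. The remaining assertions follow from $\dot c=v-\sigma$. ■

Starting from $\bar c_0=\bar x$, apply Lemma 4.2 three times. We obtain pulse trains $\bar c_j$ of weight $6+j$. We call the arcs on which $\bar c_j$ vanishes the *arcs of type $j$*, for $j=1,2,3$.

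On arcs of type 2 we have $\bar c_1>0$. On arcs of type 3 we have $\bar c_2>0$, and also $\bar c_1>0$ because $\bar c_2$ falls there. *Arcs of different types are therefore disjoint.*

All these objects have algebraic parameters. Indeed, $\theta$, $\varrho$ and the polynomial $\pi=\bar x|_{[0,\theta]}$ satisfy the initial conditions, $0<\varrho<1$, and
$$\pi^{(6)}=1,\quad \pi>0\text{ on }]0,\theta[,\quad \pi^{(i)}(\theta)=\varrho^{6-i}\pi^{(i)}(0)\ \ (i\le4),\quad \pi^{(5)}(\theta)\ge\varrho\,\pi^{(5)}(0).$$
These conditions imply optimality, so their solution is unique. Likewise, the arc $[a,b]$ in a given falling interval of $\sigma$ is determined by
$$\sigma(b)=\sigma(\varphi(a))=\frac1{\varphi(a)-b}\int_b^{\varphi(a)}\sigma,$$
since these equalities produce the convex minorant. A semialgebraic system with algebraic coefficients and a unique solution has an algebraic solution.

We now move the origin of time forward to an algebraic point where $\bar c_0,\dots,\bar c_3$ are all positive, keeping the letters $S$ and $\varphi$. The arcs after 0 are numbered in increasing order:
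$$A_n=[a_n,b_n],\qquad A_{n+3}=\varphi(A_n),\qquad n\ge1.$$

### B. The actual motion

Given $t_0\le\frac12$ and $h>0$, we *rescale* the solution of (3)–(4) by taking $(t-t_0)/h$ as the new time $t$, dividing $x$ by $h^6$, and dividing batteries of type $j$ by $h^{6+j}$. The values of the ropes are unchanged. The horizon becomes $L\le1/h$, and a gate of type $j$ has obstacle $y_i/h^{6+j}$. Up to the factor $h^7$, the remaining cost is

$$J_0(x)+\sum_c\frac{\omega_{j(c)}}2\int v_c^2+h^{-8}\Big[J(y)+\frac{h^2}2\int(r+o)^2\Big]. \tag{7}$$

Here $v_c=\dot c+\sigma_c$, $\omega_j=h^{4+2j}$, $J(y)=\frac12\int\dot y^TM\dot y$, and all integrals are over $[0,L]$.

We call $t_0$ *ready at scale $h$* if

(i) the rescaled initial values of $x,\dot x,\ddot x$ and of all batteries are within $h^{1/4}$ of those of the self-similar motion;

(ii) $|y(t_0)|\le h^{10}$.

From now on, $C$ denotes constants depending only on the problem. The symbol $\varepsilon$ denotes quantities of size at most $Ch^\gamma$, where $\gamma>0$ also depends only on the problem. Both may change from line to line, and $h$ is always small.

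**Proposition 4.1:** Let $t_0$ be ready at scale $h$. After rescaling,

$$x-\bar x=\varepsilon,\quad c-\bar c_{j(c)}=\varepsilon\quad\text{on }[0,2S],\qquad J(y)\le C|y(0)|^2. \tag{8}$$

Moreover, (i) holds again at a rescaled time $\varphi^4(0)+\varepsilon$, with a scale $h'=(\varrho^4+\varepsilon)h$.

*Proof:* **A comparison clock.** Let $\tilde x$ minimize $J_0$ on $[0,\infty[$ from the actual initial values. Integration by parts gives
$$J_0(\tilde x)-J_0(\bar x)=\tfrac12\|\tilde x^{(3)}-\bar x^{(3)}\|_2^2+\int\tilde x\,(1-\bar x^{(6)})+O(h^{1/4}),$$
and the integral is nonnegative. Since $\bar x(0)>0$, correcting $\bar x$ near 0 yields an admissible competitor of cost $J_0(\bar x)+O(h^{1/4})$. Hence $\tilde x-\bar x=\varepsilon$ in $C^2[0,2S]$.

Let $\theta$ now be the first positive zero of $\bar x$. The function $\tilde x$ vanishes at some nearby point $\tilde\theta$. Otherwise $\tilde x^{(6)}=1$ near $\theta$, and a fixed test function would detect the atom of Lemma 4.1. Since $\ddot{\bar x}(\theta)>0$, we have $\tilde\theta=\theta+\varepsilon$ and $\ddot{\tilde x}(\tilde\theta)=a^4\ddot{\bar x}(\theta)$ with $a=1+\varepsilon$. Define
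$$c_j^\sharp(t)=a^{6+j}\,\bar c_j\big(\theta+(t-\tilde\theta)/a\big).$$
By uniqueness, $\tilde x=c_0^\sharp$ exactly after $\tilde\theta$.

**Comparison batteries.** For $j=1,2,3$ in turn, let each $\tilde c$ of type $j$ solve (5) from its actual initial value, with obstacle 0 and demand $\tilde\sigma=\tilde x$, $\tilde m_1$ or $\tilde m_2$. We claim that $\tilde c-\bar c_j=\varepsilon$ on $[0,L]$, and that $\tilde c=c_j^\sharp$ from some point of the $(j+1)$-th arc of type $j$ onwards.

By induction and Lemma 3.1, $\tilde c-\bar c_j=\varepsilon$ on $[0,2S]$. Suppose that $\tilde c>0$ on the middle third of that arc. Then $\tilde v$ is constant there, so a primitive of $\bar c_{j-1}$ is within $\varepsilon$ of an affine function. This is impossible, since $\bar c_{j-1}$ falls strictly. Thus $\tilde c$ and $c_j^\sharp$ have a common zero, after which they have the same demand. They coincide from then on, and the claim follows.

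In particular, each $\tilde v$ vanishes after $2S$. It is also bounded, because it is nonincreasing and constant on a fixed initial interval.

**Energy estimate.** Put $\omega_0=1$ and $E_0=\|x^{(3)}-\tilde x^{(3)}\|_2$. Let $E_j$ be the largest $\|v-\tilde v\|_2$ among batteries of type $j$. As above, $J_0(x)-J_0(\tilde x)\ge\frac12E_0^2$ on $[0,L]$. For a battery of type $j$,
$$\int\tilde v(v-\tilde v)=\int c\,d\tilde\lambda+\int\tilde v(\sigma-\tilde\sigma)\ge-C(E_0+\dots+E_{j-1}).$$

In (7), use the competitor consisting of $\tilde x$, the $\tilde c$, and ropes that decrease linearly to zero in a short fixed time. By (ii), it is admissible and its ropes cost at most $Ch^{12}$. Therefore
$$\sum_{j=0}^3\omega_jE_j^2\le C\sum_{j=0}^2\omega_{j+1}E_j+Ch^{12}.$$
Since $\omega_{j+1}^2/\omega_j\le h^{10}$, Young's inequality gives
$$E_0\le Ch^5,\qquad E_1\le Ch^2,\qquad E_2\le Ch.$$
Thus, on $[0,2S]$, the clock (in $C^2$) and the batteries of types 1 and 2 are within $Ch$ of their comparison functions.

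**Ropes and gates of type 3.** All gates have $v\ge0$ and bounded demand on $[0,2S]$. They therefore exceed $1/C$ on a fixed interval $[0,\tau]$, with $\tau<a_1$. Changing only the ropes, to a linear decrease on $[0,\tau]$, shows that $J(y)\le C|y(0)|^2$. Hence all obstacles are at most $Ch\sqrt L\le Ch^{1/2}$ on $[0,L]$.

After $2S$ we have $\tilde m_2=0$. Since $\dot m_2\le v_{m_2}$, we also have $m_2\le Ch+E_2\sqrt L\le Ch^{1/2}$ there. Lemma 3.1 now gives $|c-\tilde c|\le Ch^{1/2}$ on $[0,2S]$ for type 3. This proves (8).

**Restart.** At time $\tilde\theta+a(\varphi^4(0)-\theta)$, the comparison state rescaled by $a\varrho^4$ is exactly the self-similar state at 0. Put $h'=a\varrho^4h$. The actual state differs from it by at most $Ch^{1/2}\le(h')^{1/4}$. ■

## V. ANALYSIS FOR THE ROPES

### A. The machine

A counter machine has finitely many states and counters. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. These machines simulate Turing machines [6]. We may therefore fix one that, started with $e$ in its first counter, never stops and visits a marked state exactly $|W_e|$ times. Its initial state is unmarked.

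The *code* of a configuration is a vector of $\mathbb R^d$. It consists of a first coordinate $\iota=1$, the indicators $p_q$ of the states, the counter values $n_i$, and zeros.

**Lemma 5.1:** For a suitable $d$, there are rational $d\times d$ matrices $C_1,C_2,C_3$ with the following property. The maps $F_\ell(w)=(C_\ell w)^+$ preserve $\iota\ge0$. If $w\ge0$ has $\iota=1$ and is within $\Delta\le\frac18$ of a code in the maximum norm, then $F(w)=F_3F_2F_1(w)$ is within $\Delta$ of the next code.

*Proof:* Nonnegative coordinates can be copied through each map. Let $F_1$ also compute $n_i'=(\iota-n_i)^+$. To a transition out of $q$, attach $f=p_q$ for an increment, $f=p_q+n_i'-\iota$ for a zero branch, and $f=p_q-n_i'$ for a nonzero branch. Then $f\ge\frac34$ for the transition taken, and $f\le\frac14$ for all others.

Let $F_2$ compute $(2f-\frac12\iota)^+$ and $(2f-\frac32\iota)^+$. Their difference is exactly the indicator of the transition taken. From these differences, $F_3$ forms the new state indicators and adds the exact increments to the counters. Taking positive parts does not increase the error. ■

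### B. Choice of the cost

The ropes form three *layers* $y^1,y^2,y^3$, indexed modulo 3. The gates of layer $\ell$ have the two types different from that of $A_\ell$. The intention is that only layer $n$ can leave the floor on $A_n$.

Each layer $y^\ell=(w^\ell,s^\ell)$ consists of $2d$ *working* ropes and $4d$ *sinks*. Layer 1 has one extra sink, namely $r$. Define $M$ by

$$\dot y^TM\dot y=|\dot y|^2+2\sum_{\ell=1}^3\dot y^{\ell+1}\cdot\Gamma_\ell\dot w^\ell,\qquad \Gamma_\ell w=\eta\,(\hat C_\ell w,-\hat C_\ell w,\ D_\ell w,-D_\ell w). \tag{9}$$

Here $\hat C_\ell=(C_\ell\ \ 0)$ has size $d\times2d$, the number $\eta>0$ is small and rational, and the row of $\Gamma_3$ belonging to $r$ is zero.

The matrices $D_\ell$ are chosen so that the future acts on the working ropes only through a scalar factor. Fix a rational $B>\max\|C_\ell\|^2$. With $l_n=b_n-a_n$ and $g_n=a_{n+1}-b_n$, put
$$P_n=\frac{1-B\eta^2}{g_n},\qquad P_n'=\frac1{l_n+1/P_n},\qquad \alpha_n=\frac1{1+g_nP_{n+1}'}.$$
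Define $Q_n,Q_n',\beta_n$ by the same formulas with $\eta=0$. By self-similarity, $\alpha_n$ and $\beta_n$ have period 3. Let $D_n$ be the symmetric positive definite solution of

$$\alpha_n\hat C_n^T\hat C_n+\beta_nD_n^2=B\,I. \tag{10}$$

Its entries are algebraic and stay bounded as $\eta\to0$. Hence $M$ is positive definite for small $\eta$.

Let $\iota^\ell$ be the first working rope of layer $\ell$, and let $p_*$ be the rope of layer 1 that represents the marked state. We set

$$o(y)=\iota^1+\iota^2+\iota^3-2p_*. \tag{11}$$

Finally, let $\xi(y)\in\mathbb R^d$ be the positive part of the first $d$ working coordinates of layer 1 in $My$.

**Lemma 5.2:** Let $\eta$ be small enough. For every $y_0\ge0$ there is a continuous $\hat y\ge0$ with $\hat y(0)=y_0$. It is affine between consecutive points of $0,a_1,b_1,a_2,\dots$, vanishes after $S$, and has the following properties.

1) Only layer $n$ is nonzero on $A_n$. The norms of the slopes have sum at most $C|y_0|$, and $|\hat y(\varphi^4(0))|\le\frac12\varrho^{40}|y_0|$.

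2) On $A_n$, the first $d$ working ropes equal $F_{n-1}\cdots F_1(\xi(y_0))$ times a positive factor independent of $y_0$. The rope $\hat r$ vanishes after $a_2$. For a constant $\kappa>0$,
$$\xi(\hat y(\varphi^4(0)))=\kappa F^4(\xi(y_0)),\qquad |\hat y(\varphi^4(0))|\le C|\xi(y_0)|.$$

3) Let $y\ge0$ and $y(0)=y_0$. If for every $n$ the ropes of $y$ outside layer $n$ are at most $\delta$ on $A_n$, then
$$J(y-\hat y)\le J(y)-J(\hat y)+C\delta|y_0|. \tag{12}$$

*Proof:* **Value functions.** For $Y=(w,s)$ in layer $n$, put $V_n(Y)=\frac12(P_n|w|^2+Q_n|s|^2)$. Define $V_n'$ similarly with $P_n'$ and $Q_n'$. Then

$$V_n'(Y)=\min_{Y'}\Big\{\frac{|Y'-Y|^2}{2l_n}+V_n(Y')\Big\}, \tag{13a}$$

$$V_n(Y)=\min_{Y'\ge0}\Big\{\frac{|Y|^2+|Y'|^2-2Y'\cdot\Gamma_nw}{2g_n}+V_{n+1}'(Y')\Big\}. \tag{13b}$$

The two fractions are the costs $J$ of affine motions along $A_n$ and from $b_n$ to $a_{n+1}$. The minimizer in (13a) multiplies $w$ and $s$ by scalars in $]0,1[$. The minimizer in (13b) is

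$$w'=\eta\alpha_n(\hat C_nw,-\hat C_nw)^+,\qquad s'=\eta\beta_n(D_nw,-D_nw)^+. \tag{14}$$

Since $|(f,-f)^+|=|f|$, the minimum equals
$$\frac{|Y|^2-\eta^2\alpha_n|\hat C_nw|^2-\eta^2\beta_n|D_nw|^2}{2g_n}.$$
By (10), this is $V_n(Y)$.

**The trajectory.** Let $\hat y(a_1)$ minimize $(Y-y_0)^TM(Y-y_0)/(2a_1)+V_1'(Y)$ over $Y\ge0$ in layer 1. Its first $d$ working coordinates are $\xi(y_0)/(1+a_1P_1')$. Continue with the minimizers of (13).

Each use of (14) multiplies the norm by at most $C\eta$, with $C$ independent of $\eta$. The lengths only shrink by the factor $\varrho$ every three arcs. This gives 1) for small $\eta$.

Assertion 2) follows from (14) and positive homogeneity. For the formula on $\xi$, note that $\varphi^4(0)$ lies between $b_{12}$ and $a_{13}$. Starting from this point of the segment leaves the optimality condition at $a_{13}$ unchanged. By scaling, the first $d$ working coordinates at $a_{13}$ are therefore $\xi(\hat y(\varphi^4(0)))/(1+a_1P_1')$.

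**Multipliers.** By (13), the gradient of the value function at each vertex equals the gradient of the cost of the next segment. The optimality conditions of these minimizations thus concern the atoms of $-M\ddot{\hat y}$. They say that the atoms at $a_n$ and $b_n$ are nonnegative in layer $n$ and orthogonal to $\hat y$. By 1), the total mass is at most $C|y_0|$. Integration by parts gives $\int\dot{\hat y}^TM(\dot y-\dot{\hat y})\ge-C\delta|y_0|$, which is (12). ■

We fix such an $\eta$. The problem is now completely defined, and it does not depend on $e$.

### C. The actual motion

**Proposition 5.1:** Let $t_0$ be ready at scale $h$. Rescale, and let $\hat y$ start from $y_0=y(0)$. Then
$$|y-\hat y|\le\varepsilon|y_0|\quad\text{on }[0,2S]. \tag{15}$$
Moreover, $r$ has a zero in every $A_n$ with $n\le14$ and $n\not\equiv1\pmod3$.

*Proof:* The pulse trains are piecewise polynomial and self-similar. Hence, for some exponent $\nu$:

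- $\bar c_j(t)\ge\operatorname{dist}(t,\{\bar c_j=0\})^\nu/C$ on $[0,S]$;
- $\bar c_{j-1}$ falls by at least $\delta^\nu/C$ on every interval of length $\delta$ inside an arc of type $j$.

We take $\delta=h^{\gamma'}$, with $\gamma'>0$ so small that $h$ and the errors in (8) are $o(\delta^{\nu+1})$. Put $\chi(t)=\min(t/\tau,1)$, with $\tau$ as in the proof of Proposition 4.1.

**Upper bound on the cost.** Let $y_i'=(\hat y_i-\delta|y_0|\chi)^+$. Suppose that $t\ge\tau$ and $y_i'(t)>0$. For both gate types $j$ of this rope, $\hat y_i$ vanishes on $\{\bar c_j=0\}$. So $t$ is at distance at least $\delta/C$ from these sets. The actual gates then exceed $\delta^\nu/C$ at $t$, while the obstacles produced by $y'$ are $O(h)$. On $[0,\tau]$ the gates exceed $1/C$. Thus $y'$ is admissible with all other variables unchanged.

On each affine piece, the integral of $\dot{\hat y}_i^2$ over $\{\hat y_i\le\delta|y_0|\}$ is at most $\delta|y_0|$ times the absolute slope. Hence $J(y'-\hat y)\le C\delta|y_0|^2$. Optimality in (7) gives

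$$J(y)\le J(y')+Ch^2|y_0|^2\le J(\hat y)+\varepsilon|y_0|^2. \tag{16}$$

**The gates close.** Replace $y$ by $(1+s\chi)y$, moving each gate with its rope, and differentiate (7) at $s=0$. We obtain
$$\sum_{\text{gates}}h^{6+j}\int\chi y_i\,d\lambda=-\int\dot y^TM\frac{d(\chi y)}{dt}-h^2\int\chi(r+o)^2\le C|y_0|^2.$$
By (ii), each gate satisfies $\int\chi y_i\,d\lambda\le Ch|y_0|$.

Consider a gate of type $j$ and an interval $I$ of length $\delta$ in an arc of that type. Take a test function $0\le\psi\le1$ supported in $I$, equal to 1 on its middle third, with $|\ddot\psi|\le C\delta^{-2}$. By (5) and (8),

$$\int\psi\,d\lambda=\int(\dot\psi\sigma-\ddot\psi c)=\int\dot\psi\,\bar c_{j-1}+o(\delta^\nu)\ge\delta^\nu/C. \tag{17}$$

Hence $y_i\le Ch\delta^{-\nu}|y_0|$ at some point of $I$. Every point of every arc of type $j$ is within $C\delta$ of such an interval, since the arcs shorter than $\delta$ are within $C\delta$ of $S$. The bound on $J(y)$ therefore gives $y_i\le\varepsilon|y_0|$ on all these arcs. Combining (12) and (16), we get $J(y-\hat y)\le\varepsilon|y_0|^2$, and (15) follows.

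**Zeros of $r$.** Suppose that $r>0$ on one of the arcs in the statement, so that $\mu=0$ there. One gate of $r$ has the type of this arc. Test the rescaled equation (6) against a fixed bump supported in the arc. As in (17), this gate contributes at least $h^9/C$, and the other contributes a nonnegative amount. The remaining terms are at most $C|y_0|\le Ch^{10}$ in absolute value, a contradiction. ■

## VI. COUNTING THE CONTACTS

*Proof of Theorem 2.1:* **Initial states.** Put $h_0=(e+2)^{-H}$, where $H$ is a large integer independent of $e$. Consider the following reference state. The clock and batteries are self-similar at scale $h_0$. The first $d$ working ropes of layer 1 equal $h_0^{11}$ times the initial code, and the other ropes vanish.

We treat every initial state that satisfies (4) and is within $h_0^{12}$ of this one. These states include a rational open ball on which (4) is strict, and such a ball is computable from $e$.

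**Induction.** Put $t_0=0$ and $R_k=e+4k+2$. We construct times $t_k$, ready at scales $h_k\le\varrho^kh_0$, with the following two properties. The first coordinate $\iota_k$ of $\xi_k=\xi(y(t_k))$ is positive, and
$$|y(t_k)|\le KR_k\iota_k \tag{18}$$
for a constant $K$. Also, $\xi_k/\iota_k$ is within $\Delta_k\le\frac18$ of the code after $4k$ steps. For $k=0$ all this holds, with $\Delta_0\le Ch_0R_0$.

Given $t_k$, Proposition 4.1 provides $t_{k+1}$ and $h_{k+1}=(\varrho^4+\varepsilon)h_k$ satisfying (i). By (15) and Lemma 5.2,
$$|y(t_{k+1})|\le(\tfrac12\varrho^{40}+\varepsilon)h_k^{10}\le h_{k+1}^{10},$$
which is (ii). The same results give
$$\xi_{k+1}=\kappa F^4(\xi_k)+\varepsilon KR_k\iota_k,\qquad |y(t_{k+1})|\le(C+\varepsilon K)R_k\iota_k,$$
with $C$ independent of $K$. Fix $K\ge4C/\kappa$. If $h_k^\gamma R_k$ is small, then $\iota_{k+1}\ge\kappa\iota_k/2$, and (18) is preserved. Dividing by $\iota_{k+1}$ and using Lemma 5.1, we may take
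$$\Delta_{k+1}=\Delta_k+Ch_k^\gamma R_k^2.$$

Now $\sum_k(\varrho^kh_0)^\gamma R_k^2\le Ch_0^\gamma(e+2)^2$. For large $H$, this is as small as required, uniformly in $e$. The induction therefore continues forever, and $t_k$ increases to some $t_\infty<\frac12$. The whole state tends to zero at $t_\infty$. It stays there afterwards, since this costs nothing.

**The sign of $o$.** Rescale at $t_k$ and divide the ropes by $\iota_k$. Write $\hat o=o(\hat y)$, and let $\varepsilon'$ denote quantities bounded by $Ch_k^\gamma R_k$. They are uniformly small. On $[a_2,b_{14}]$ we have $o=\hat o+\varepsilon'$ and $r=\varepsilon'$.

The arcs $A_4,A_7,A_{10},A_{13}$ carry the configurations after $4k+1,\dots,4k+4$ steps. Call such an arc *marked* if its state is marked. By (11), $\hat o\in[-C,-1/C]$ on marked arcs, and $\hat o\in[1/C,C]$ on all other arcs of $[a_2,b_{14}]$. Between arcs, $\hat o$ is affine.

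Consequently $o>0$ on $[a_2,b_{14}]$, except within one interval $I$ around each marked arc $A_n$. We can choose $I$ so that $\hat o\le\varepsilon'$ on it. Its distance from $A_{n-1}$ and $A_{n+1}$ is then at least $1/C$.

For $k=0$ we also have $o>0$ on $[0,b_2]$, because the initial state is unmarked. In the original time, this interval and the successive intervals $[a_2,b_{14}]$ overlap and cover $[0,t_\infty[$.

**Each marked arc lifts $r$.** On $I$, both gates of $r$ are slack by (8). Equation (6) then gives $\ddot r\le h_k^2(\hat o+\varepsilon')$. Suppose that $r(s)=0$ for some $s\in I$. Since $r$ is nonnegative and semiconcave near $s$, we have $\dot r(s)=0$. Let $t$ be the endpoint of $A_n$ farther from $s$. Then
$$0\le r(t)\le h_k^2\int_s^t(t-t')\big(\hat o(t')+\varepsilon'\big)\,dt'.$$
The right side is negative, because $\hat o\le\varepsilon'$ throughout and $\hat o\le-1/C$ on a part covering at least half of $A_n$. Hence $r>0$ on $I$.

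**Nothing else lifts $r$.** On a component of $\{r>0\}$ where $o\ge0$, equation (6) makes $r$ convex. It cannot then vanish at both ends. So every component not containing $t=0$ meets one of the intervals $I$, and therefore contains it. The zeros found in Proposition 5.1 separate these intervals from each other and from $t=0$.

Thus $\{r>0\}$ has exactly $|W_e|$ components not containing 0. Since $r(1)=0$, the contact set has $1+|W_e|$ components. ■

*Proof of Corollary 2.1:* We use two classical facts [12]. The set $\{e:W_e=\emptyset\}$ is undecidable. The set $\{e:W_e\text{ is finite}\}$ is $\Sigma_2$-complete, so its indicator is not a pointwise limit of a computable sequence. These facts give 1) and 2). A computable bound as in 3) would make $\{e:W_e\text{ is infinite}\}$ recursively enumerable, which contradicts the second fact.

For 4), take a rational initial state as in the proof above, but with $r(0)=0$. Then $r\equiv0$ if and only if $W_e=\emptyset$. Add a state $z_{N+1}\ge0$, with initial value $m_1(0)+m_2(0)$ and running cost
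$$\tfrac12(\dot z_{N+1}-\dot m_1-\dot m_2-r)^2.$$
The choice $z_{N+1}=m_1+m_2+\int_0^tr$ is admissible and adds no cost, so it is optimal. Arcs of types 1 and 2 are disjoint, so (8) gives $m_1+m_2>0$ before $t_\infty$. This sum vanishes afterwards. The new bound is therefore active at some time if and only if $W_e=\emptyset$. ■

## VII. CONCLUSIONS AND FUTURE WORKS

The contact structure of a bound cannot be computed from the data of a control problem, even under strong convexity and independence of the constraints. In our example the obstruction persists on open sets of initial states, and no computable mesh refinement procedure eventually tells whether the designated bound has finitely many junctions. A method for this whole class must therefore work without the list of arcs, as SCOP was designed to do in the scalar case.

Three restrictions remain. The coefficients satisfy the exact relation (10), and we claim neither rational coefficients nor stability under perturbation of $G$. The construction uses one bound of order three. Finally, the count concerns one designated bound, while the gates have infinitely many junctions in all our instances. Whether finiteness of the total number of junctions is also undecidable is left open.
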